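# A short proof of strong convergence for a level bundle-like algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Bello Cruz and de Oliveira introduced a restricted memory level method for minimizing a real-valued, lower semicontinuous convex function over a closed convex subset of a Hilbert space. Suppose that a solution exists, that the subdifferential is bounded on bounded sets, and that the levels converge to the optimal value without falling below it. Their main theorem states that the iterates then converge strongly to the solution nearest to the starting point. We prove this theorem without the weak topology and without subsequences. The proof compares the iterates with the projections of the starting point onto nested sublevel sets, and it uses a single Pythagorean inequality three times.

**Keywords** Convex minimization · Level bundle method · Haugazeau's method · Strong convergence

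## 1 Introduction

This note concerns the problem

$$
f^*:=\inf_{x\in C} f(x). \tag{1}
$$

Throughout, $\mathcal H$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. The function $f:\mathcal H\to\mathbb R$ is convex and lower semicontinuous, and $\partial f$ is bounded on bounded sets. These are the standing assumptions of [5].

We write $P_K$ for the projection onto a nonempty closed convex set $K$. Every set of the form $\{x\in C: f(x)\le t\}$ is closed and convex. In particular, so is the solution set $S^*$ of (1).

### 1.1 From subgradient steps to a bundle of cuts

Polyak's subgradient method [15] computes its stepsizes from $f^*$, which Kim, Ahn and Cho [10] replaced by variable targets $f_k^{\rm lev}$. We shall require

$$
f_k^{\rm lev}\ge f^*\ \text{ for all }k,\qquad \lim_{k\to\infty}f_k^{\rm lev}=f^*. \tag{2}
$$

Bello Cruz and Iusem [4] gave a strongly convergent variant of Polyak's method. Bello Cruz and de Oliveira [5] combined it with variable targets and with the level bundle technique of [12], as follows.

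Fix $x_0\in C$ and $\epsilon\in(0,1]$. An iterate $x_j$, a subgradient $g_j\in\partial f(x_j)$ and a parameter $\lambda_j\in[\epsilon,1]$ determine the cut

$$
H_j(t):=\{z\in\mathcal H: f(x_j)+\lambda_j^{-1}\langle g_j,z-x_j\rangle\le t\}.
$$

For $u\in\mathcal H$, let

$$
W(u):=\{z\in\mathcal H:\langle z-u,\,x_0-u\rangle\le0\}.
$$

Given an index set with $k\in J_k\subset\{0,\dots,k\}$, the next iterate is

$$
x_{k+1}:=P_{K_k}(x_0),\qquad K_k:=C\cap W(x_k)\cap\bigcap_{j\in J_k}H_j(f_k^{\rm lev}). \tag{3}
$$

The main theorem of that work, [5, Theorem 3.4], says that $x_k\to P_{S^*}(x_0)$ in norm if $S^*\neq\emptyset$ and the levels satisfy (2) and $f_k^{\rm lev}<f(x_k)$.

### 1.2 Some proofs of strong convergence

The use of $W(x_k)$ goes back to Haugazeau [9] and was developed in [2,6,16]. The established analysis of such methods extracts weak cluster points, proves that they are solutions, and then upgrades weak convergence to strong convergence. This is the route taken in [5]. A concise abstract version is [1, Proposition 2.1]; see also [7, Sect. 4.3] and the recent [13, Theorem 3.1].

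A more direct argument is known when all cuts are kept, as in the shrinking projection method [17]. The projection sets are then nested, so bounded iterates form a Cauchy sequence. Bauschke, Chen and Wang [3, Lemma 1.2] argue in this way, and theirs is the proof closest to ours. It does not apply to the iterates (3), because cuts are discarded and the sets $K_k$ need not be nested. Weak compactness has also been removed from the analysis of other algorithms by proof mining, which works with approximate solutions; see [8,11,14].

Our observation is that the sublevel sets of $f$ are nested regardless of what the algorithm discards. We apply the classical Cauchy argument to the projections of $x_0$ onto these sets. This produces a solution whose distance from $x_0$ is at most $\lim_k\|x_k-x_0\|$, and the theorem follows in one line.

Section 2 gives the basic inequality and shows that (3) is well defined. Section 3 states the algorithm, proves the theorem and compares the proof with earlier ones. Section 4 concludes.

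## 2 Preliminary material

The problem and the iteration are invariant under translation, so **from now on we take $x_0=0$**. The identity $\|z\|^2=\|u\|^2+2\langle u,z-u\rangle+\|z-u\|^2$ gives

$$
z\in W(u)\iff \|z-u\|^2\le\|z\|^2-\|u\|^2. \tag{4}
$$

The two results of this section are known; compare [5, Sect. 2]. We prove them so that the only Hilbert space theorem taken for granted is the existence and uniqueness of projections, which is already needed to write down (3).

**Lemma 2.1** *If $K$ is nonempty, closed and convex and $u=P_K(0)$, then $K\subset W(u)$.*

*Proof* For $z\in K$, the function $t\mapsto\|u+t(z-u)\|^2$ attains its minimum over $[0,1]$ at $t=0$. Its derivative there, $2\langle u,z-u\rangle$, is therefore nonnegative. ∎

**Proposition 2.2** *Suppose that $S^*\ne\emptyset$ and that $f_k^{\rm lev}\ge f^*$ for all $k$. Then every iterate in (3) is well defined, lies in $C$ and satisfies $S^*\subset W(x_k)$.*

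*Proof* The claim holds for $x_0$, since $W(x_0)=\mathcal H$. Suppose that it holds for $x_0,\dots,x_k$, and take $z\in S^*$ and $j\in J_k$. The subgradient inequality gives $\langle g_j,z-x_j\rangle\le f^*-f(x_j)\le0$. Since $\lambda_j^{-1}\ge1$,

$$
f(x_j)+\lambda_j^{-1}\langle g_j,z-x_j\rangle\le f(x_j)+\langle g_j,z-x_j\rangle\le f^*\le f_k^{\rm lev}.
$$

Hence the closed convex set $K_k$ contains $S^*$. So $x_{k+1}\in C$ exists, and $S^*\subset K_k\subset W(x_{k+1})$ by Lemma 2.1. ∎

## 3 Strong convergence of the level bundle-like method

The conceptual method of [5] can be written as follows.

**Algorithm 1**

- **Step 0** (Initialization). Take $x_0\in C$, $\epsilon\in(0,1]$ and a memory bound $nb\ge1$. Put $k=0$.
- **Step 1** (Oracle). Obtain $f(x_k)$ and $g_k\in\partial f(x_k)$.
- **Step 2** (Parameters). Pick $f_k^{\rm lev}$ in accordance with (2), and $\lambda_k\in[\epsilon,1]$.
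- **Step 3** (Bundle). Pick $J_k\subset\{0,\dots,k\}$ with $k\in J_k$ and $|J_k|\le nb$.
- **Step 4** (Projection). Define $x_{k+1}$ by (3), increase $k$ by one and return to Step 1.

Two remarks relate this formulation to the original one.

- In [5] the levels must also satisfy $f_k^{\rm lev}<f(x_k)$, and the method stops if $x_{k+1}=x_k$. The strict inequality says that $x_k\notin H_k(f_k^{\rm lev})$, so the test is never met. We need neither the inequality nor the test, and every run of the original method is covered.
- The bound $nb$ plays no role in the proofs.

### 3.1 Convergence analysis

Suppose that all the iterates are defined. Since $x_{k+1}\in W(x_k)$, relation (4) gives

$$
\|x_{k+1}-x_k\|^2\le\|x_{k+1}\|^2-\|x_k\|^2. \tag{5}
$$

Thus $\{\|x_k\|\}$ is nondecreasing. Let $r\in[0,\infty]$ be its limit.

**Lemma 3.1** *Assume (2) and suppose that all the iterates are defined. If $r<\infty$, then there is $p\in S^*$ with $\|p\|\le r$.*

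*Proof* The closed convex sets

$$
L_k:=\Big\{x\in C: f(x)\le\min_{j\le k}f(x_j)\Big\}
$$

decrease with $k$, and $L_k$ contains one of $x_0,\dots,x_k$. Hence $p_k:=P_{L_k}(0)$ exists and $\|p_k\|\le r$. For $m\ge k$, Lemma 2.1 gives $p_m\in L_k\subset W(p_k)$, so by (4)

$$
\|p_m-p_k\|^2\le\|p_m\|^2-\|p_k\|^2. \tag{6}
$$

The bounded sequence $\{\|p_k\|^2\}$ is therefore nondecreasing, hence convergent, and (6) shows that $\{p_k\}$ is Cauchy. Its limit $p$ satisfies $\|p\|\le r$ and lies in every $L_k$. In particular, $p\in C$.

From $p\in L_k$ and $x_{k+1}\in H_k(f_k^{\rm lev})$ we get, for all $k$,

$$
f(p)\le f(x_k)\le f_k^{\rm lev}+\epsilon^{-1}\|g_k\|\,\|x_{k+1}-x_k\|. \tag{7}
$$

Since $r<\infty$, the iterates are bounded, and hence so are the $g_k$. Moreover, $\|x_{k+1}-x_k\|\to0$ by (5). By (2), the right-hand side of (7) tends to $f^*$, so $p\in S^*$. ∎

The main theorem now follows, together with the ball inclusion of [5, Corollary 2.4].

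**Theorem 3.2** (Bello Cruz and de Oliveira) *Under the standing assumptions on $C$ and $f$, suppose that (2) holds and $S^*\ne\emptyset$. Let $x_*=P_{S^*}(x_0)$. Then Algorithm 1 is well defined and $\{x_k\}$ converges strongly to $x_*$. All the iterates lie in the closed ball with center $(x_0+x_*)/2$ and radius $\|x_*-x_0\|/2$.*

*Proof* By Proposition 2.2, the iterates exist and $x_*\in W(x_k)$ for all $k$. By (4), $\|x_k\|\le\|x_*\|$, so $r<\infty$. Since $x_*$ is the solution of least norm, Lemma 3.1 gives $\|x_*\|\le r$. Therefore

$$
\|x_*-x_k\|^2\le\|x_*\|^2-\|x_k\|^2\le r^2-\|x_k\|^2\longrightarrow0. \tag{8}
$$

The ball inclusion is a restatement of $x_*\in W(x_k)$:

$$
\|x_k-\tfrac12x_*\|^2=\tfrac14\|x_*\|^2-\langle x_k,x_*-x_k\rangle\le\tfrac14\|x_*\|^2. \qquad ∎
$$

Lemma 3.1 also settles the case without solutions, which completes the alternative in [5, Theorem 3.3].

**Corollary 3.3** *Assume (2) and suppose that all the iterates are defined. If $S^*=\emptyset$, then $\|x_k\|\to\infty$.*

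*Proof* Lemma 3.1 excludes $r<\infty$. ∎

### 3.2 Comments and comparisons

Proposition 2.2, inequality (5) and the second inequality in (7) are shared with [5]. They record what the cuts and the sets $W(x_k)$ were designed to do. From that point on, the proof in [5], or a proof modeled on [1, Proposition 2.1], needs four further ingredients:

1. weak sequential compactness of bounded sets, to obtain a cluster point;
2. weak closedness of $C$ and weak lower semicontinuity of $f$, to show that this point is a solution;
3. weak lower semicontinuity of the norm and the Kadec–Klee property, or a computation replacing them, to identify the point and obtain norm convergence;
4. a passage from subsequences to the whole sequence.

One can shorten the last two items by using the monotonicity of $\|x_k\|$ and the first inequality in (8). The resulting proof still rests on the theorems behind the first two.

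The present proof uses none of the four and quotes no other theorem in their place. Their work is done by (6) and (8), which are the same inequality as (5): relation (4) is applied to the pairs $(u,z)=(x_k,x_{k+1})$, $(p_k,p_m)$ and $(x_k,x_*)$. Limits are obtained only from bounded monotone real sequences and from one Cauchy sequence.

The convergence of projections onto nested sets is classical, and we claim no novelty for it. What we have not found in earlier work is its application to the auxiliary sets $L_k$ in order to analyze a method whose own projection sets are not nested.

## 4 Concluding comments

We have proved the strong convergence theorem of [5] under its original hypotheses, less the unneeded condition $f_k^{\rm lev}<f(x_k)$. The proof covers every real Hilbert space, every bundle size and all parameters $\lambda_k\in[\epsilon,1]$. It shows that the elementary Cauchy argument for full memory methods also handles restricted memory, once it is applied to the sublevel sets of the objective. The second, finite-dimensional algorithm of [5] allows levels below $f^*$. It has a separate convergence analysis, which is not treated here.
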